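# Submodular Width and SAT-Solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

Clause-learning SAT-solvers are known to simulate $k$-consistency, and hence to refute unsatisfiable constraint problems of bounded tree-width efficiently. We show that their reach extends to bounded *submodular width*, the condition which Marx identified, under the Exponential Time Hypothesis, as the limit of structural fixed-parameter tractability for table constraints.

The solver we analyse runs on the direct encoding, or on a compact variant of it, and is given no decomposition. It branches on a randomly chosen variable of the constraint problem, re-uses that variable's previous value when it can, restarts after every conflict, and keeps all learned clauses. Consider an instance with $n$ variables and submodular width $w$, where $N$ bounds the domain sizes and the numbers of tuples and clauses per constraint. The solver finds a solution, or proves that none exists, after $2^{O(n^2\log n)}N^{O(w\log 2w)}$ conflicts in expectation.

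We also prove unconditional converses. A class of hypergraphs admits negative-hyper-resolution refutations of fixed-parameter size if and only if its submodular width is bounded. For classes closed under duplicating vertices, the same holds for unrestricted resolution.

## 1. Introduction

A long line of research asks which patterns of overlap between constraints make a constraint problem tractable. It leads from tree-width, through hypertree width and fractional hypertree width (Grohe & Marx, 2014), to submodular width. Marx (2013) showed that problems with table constraints are fixed-parameter tractable, in the number of variables, on every class of hypergraphs of bounded submodular width. He also showed that no other recursively enumerable class has this property, unless the Exponential Time Hypothesis fails. His algorithm and its successors are purpose-built: they split the relations into pieces and use different tree decompositions for different pieces.

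SAT-solvers contain no such machinery. Even so, Jeavons and Petke (2012) proved that a clause-learning solver with random branching efficiently simulates $k$-consistency for each fixed $k$. They ended by asking which further features of an instance such solvers can exploit. Among structural conditions, $k$-consistency stops at bounded tree-width (Atserias, Bulatov, & Dalmau, 2007), so it says nothing about the rest of the hierarchy. For submodular width it is not even clear that short resolution refutations exist, since a clause has no obvious way to record which piece of a split instance it refers to.

In this paper we show that a simple clause-learning solver covers the whole hierarchy. We work with the direct encoding and some compact variants, and prove three things.

1. Unsatisfiable instances of bounded submodular width have negative-hyper-resolution refutations of fixed-parameter size (Section 3). The main step is a method for rounding fractional separators against an adaptive opponent.
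2. A solver that branches on random CSP variables, saves their values, and restarts after each conflict can find short, shallow refutations *however wide their clauses are* (Section 4). It therefore decides all instances of bounded submodular width, satisfiable or not, in fixed-parameter expected time (Section 5).
3. On a class of unbounded submodular width, negative-hyper-resolution has no refutations of fixed-parameter size. If the class is closed under duplicating vertices, then neither has unrestricted resolution, so no choice of heuristics can help (Section 6).

Our subject is the power of general-purpose solvers, and we do not improve on the exponent of the dedicated algorithms. For a fixed hypergraph of submodular width $w$, these achieve an exponent of essentially $w$ (Abo Khamis, Ngo, & Suciu, 2017, 2026; Abo Khamis & Chen, 2026). Ours is $O(w\log 2w)$, with a large constant.

## 2. Preliminaries

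This section fixes our notation for constraint problems, their encodings, and proofs.

### 2.1 Constraint Satisfaction Problems and Width Measures

A *CSP instance* $P$ has a set $V$ of $n$ variables, a finite non-empty domain $D_v$ for each $v\in V$, and a set of constraints. Each constraint consists of a *scope*, which is a non-empty list of distinct variables, and a non-empty table of allowed tuples. We assume that every variable occurs in some scope, and that no two scopes have the same set of variables. These sets are the edges of the *hypergraph* $H=(V,E)$ of $P$, and we write $R_e$ for the table on the edge $e$.

A partial assignment $f$ gives values to a set $Dom(f)\subseteq V$. It is *supported* if, for every edge $e$, some tuple of $R_e$ agrees with $f$ on $e\cap Dom(f)$. A *solution* is a supported assignment to all of $V$.

A *tree decomposition* of $H$ is a tree whose nodes are labelled by subsets of $V$, called bags. Every edge must lie within some bag, and the bags containing any given vertex must form a subtree. A *fractional independent set* is a function $\mu:V\to[0,1]$ with $\mu(e)\le1$ for every edge $e$, where $\mu(X)=\sum_{v\in X}\mu(v)$.

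**Definition 1** *(Marx, 2011, 2013) For a function $b$ on the subsets of $V$, the $b$-width of $H$ is the minimum, over all tree decompositions, of the largest value of $b$ on a bag.*

- *The **adaptive width** $\mathrm{adw}(H)$ is the maximum $\mu$-width over all fractional independent sets $\mu$.*
- *The **submodular width** $\mathrm{subw}(H)$ is the maximum $b$-width over all monotone submodular functions $b$ with $b(\emptyset)=0$ and $b(e)\le1$ for every edge $e$.*

Clearly $1\le\mathrm{adw}(H)\le\mathrm{subw}(H)$. Marx (2013) proved that a class of hypergraphs has bounded adaptive width if and only if it has bounded submodular width, so we can work with adaptive width throughout. Such classes may have unbounded fractional hypertree width (Marx, 2011).

### 2.2 Encoding Tables as Clauses

We use a Boolean variable $x_{v\alpha}$ to state that $v$ takes the value $\alpha$. The negative clause $\bigvee_{v\in Dom(f)}\neg x_{vf(v)}$ *forbids* the partial assignment $f$, and is *falsified* by every extension of $f$. Partial assignments falsify no other kind of clause.

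**Definition 2** *An **ordered encoding** $\Phi$ of $P$ consists of:*

- *the at-least-one clause $\bigvee_{\alpha\in D_v}x_{v\alpha}$ for each variable $v$;*
- *the at-most-one clauses $\neg x_{v\alpha}\vee\neg x_{v\alpha'}$ for $\alpha\ne\alpha'$;*
- *for each constraint, a set of clauses, each forbidding an assignment to an initial segment of its scope, such that the allowed tuples are exactly those that falsify none of these clauses.*

*The **size parameter** $N$ is the least integer $N\ge2$ that bounds every domain size, every $|R_e|$, and the number of clauses used for each constraint.*

These are negative sparse encodings in the sense of Jeavons and Petke (2012). The *direct encoding*, with one clause for each disallowed tuple, is one example. Another is the *prefix encoding*, which forbids the minimal initial segments that begin no allowed tuple. If the domains have size at most $d$, it uses at most $|e|\,|R_e|\,d$ clauses for the edge $e$. Its size is therefore polynomial in that of the instance, whatever the arities.

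**Example 1** *Let a constraint on $(u,v,w)$, with domains $\{0,1,2\}$, allow only $(0,0,1)$ and $(0,1,2)$. The direct encoding uses 25 clauses for it. The prefix encoding uses seven, which forbid*

$$(1),\quad(2),\quad(0,2),\quad(0,0,0),\quad(0,0,2),\quad(0,1,0),\quad(0,1,1).$$

### 2.3 Inference Rules and a Game

*Resolution* derives $C\vee C'$ from $C\vee x$ and $C'\vee\neg x$. On an ordered encoding, *negative-hyper-resolution* takes the at-least-one clause of a variable $v$, together with a negative clause $C_\alpha\vee\neg x_{v\alpha}$ for each $\alpha\in D_v$, and derives $\bigvee_\alpha C_\alpha$. This is the nogood resolution rule of Hwang and Mitchell (2005).

A *refutation* is a derivation of the empty clause. Its *length* is the number of derived clauses. Its *depth* is the largest number of derived clauses in a chain where each is a premise of the next.

To handle satisfiable instances as well, we use a game in the style of Pudlák (2000).

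**Definition 3** *A **position** is a partial assignment that falsifies no clause of $\Phi$. Play begins at the empty assignment. In a move from position $b$:*

1. *Prover asks for a variable $v$;*
2. *Adversary answers with a value $\alpha$ such that $b\cup\{v\mapsto\alpha\}$ is a position (so $\alpha=b(v)$ if $v\in Dom(b)$);*
3. *Prover passes to any restriction of $b\cup\{v\mapsto\alpha\}$.*

*Prover wins when Adversary has no answer, or when the answer completes an assignment to all of $V$.*

*A strategy for Prover, which may depend on the history, has **depth** $h$ if it always wins within $h$ moves. It has **size** $m$ if, over all plays, he moves from at most $m$ distinct positions that do not extend to solutions.*

**Lemma 1** *A negative-hyper-resolution refutation of length $m$ and depth $h$ gives a strategy of size $m$ and depth $h$. If $P$ has no solution, then a strategy of size $m$ gives such a refutation of length at most $m$.*

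*Proof.* Given a refutation, Prover always holds the assignment forbidden by some derived clause, starting with the empty clause. He asks for the variable whose at-least-one clause was used to derive it. Any answer falsifies a premise. That premise must be a derived clause, and he passes to the assignment it forbids.

Conversely, we work backwards through the tree of plays. For each position $b$ from which Prover moves we obtain a clause falsified by $b$, re-using it whenever $b$ recurs. Suppose he asks for $v$. If $v\in Dom(b)$, we use the clause of the next position. Otherwise, each $b\cup\{v\mapsto\alpha\}$ falsifies either a clause of $\Phi$ or the clause of the next position. If one of these clauses does not mention $v$, we use it. If they all do, we use their negative-hyper-resolvent. □

## 3. Adaptive Width and Negative-Hyper-Resolution

The closest earlier upper bound that we know is due to Abo Khamis, Ngo, Ré, and Rudra (2016). They showed that a geometric form of resolution, given a suitable variable order, meets the fractional hypertree width bound. There a single tree decomposition serves for the whole instance. In our strategy Prover builds the decomposition during play, in response to the values he receives.

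**Theorem 1** *Let $P$ have $n$ variables and a hypergraph of adaptive width $a$. On any ordered encoding of $P$ with size parameter $N$, Prover has a strategy of depth $2n$ and size $2^{O(n^2)}N^{O(a\log2a)}$.*

The proof uses three lemmas. The first gives each assignment a cost, in such a way that few assignments are cheap. The second finds a fractional separator. The third turns it into a cheap separator while the values are still being revealed.

This outline, and the idea of charging a variable relative to its earlier neighbours, are adapted from Marx (2013, Section 5). In his argument the cost is a submodular function fixed in advance, which he obtains by splitting the instance. Our cost is neither submodular nor fixed in advance.

Let $f$ be a supported assignment. For $U\subseteq Dom(f)$, let $\#_e(U)$ be the number of tuples of $R_e$ that agree with $f$ on $e\cap U$. For $v\in Dom(f)\setminus U$ define

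$$c_f(v\mid U)=\min_{e\ni v}\ \min_{U'\subseteq U}\ \log_N\frac{\#_e(U')}{\#_e(U'\cup\{v\})}.$$

Given an ordering of $Dom(f)$, the *marginal* of $v$ is $c_f(v\mid U)$, where $U$ is the set of predecessors of $v$. The *cost* of $f$ is the least sum of marginals over all orderings.

**Lemma 2**

1. *The value $c_f(v\mid U)$ does not increase as $U$ grows, and is unaffected by members of $U$ that share no edge with $v$.*
2. *The marginals of any ordering, extended by zero outside $Dom(f)$, form a fractional independent set.*
3. *At most $2^{O(n^2)}N^k$ supported assignments have cost at most $k$.*

*Proof.* Part 1 is immediate. For part 2, fix an edge $e$. The marginal of $v\in e$ is at most $\log_N(\#_e(U)/\#_e(U\cup\{v\}))$, where $U$ is its set of predecessors. These bounds telescope to at most $\log_N|R_e|\le1$.

For part 3, fix an ordered subset of $V$. Once the predecessors of $v$ have values, the sum of $N^{-c_f(v\mid U)}$ over the supported values of $v$ is at most $4^n$, because each pair $(e,U')$ contributes at most 1. By induction, the sum of $N^{-(\text{sum of marginals})}$ over all supported assignments to this set is at most $4^{n^2}$. Hence at most $4^{n^2}N^k$ of them have marginals summing to at most $k$. There are at most $(n+1)^n$ ordered subsets. □

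**Definition 4** *A **layout** of $H$ of weight $w$ gives each edge $e$ a point $p_e\in[0,1]$ and a weight $s_e\ge0$, with $\sum_es_e\le w$. For each vertex $v$, the smallest interval $I_v$ containing $\{p_e: v\in e\}$ must satisfy*

$$|I_v|\le\sum_{e\ni v}s_e .$$

The intervals of the vertices of an edge $e$ all contain $p_e$. Hence the vertices whose intervals contain a point $t$ separate those lying to the left of $t$ from those lying to the right.

The logarithm in the next lemma has the same origin as in the region-growing method of Leighton and Rao (1999).

**Lemma 3** *Let $\mathrm{adw}(H)=a$, and let $\mu$ be a fractional independent set with $\mu(V)=k\ge36a$. Then $H$ has a layout of weight $O(a\log2a)$ in which each of the sets $\{v:0\in I_v\}$ and $\{v:1\in I_v\}$ has $\mu$-weight at least $k/6$.*

*Proof.* Call a partition $(A,S,B)$ of $V$ *balanced* if no edge meets both $A$ and $B$, and $\mu(A),\mu(B)\le2k/3$. Every tree decomposition has a bag whose removal leaves components of $\mu$-weight at most $k/2$, and these components can be grouped to give a balanced partition. So for every fractional independent set $\nu$, some balanced partition has $\nu(S)\le a$.

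By the minimax theorem there is a *random* balanced partition with $\mathbb E\,\nu(S)\le a$ for every $\nu$. By linear programming duality there are edge weights $s_e\ge0$, of total at most $a$, such that

$$\lambda(v):=\sum_{e\ni v}s_e\ \ge\ \Pr[v\in S]\qquad\text{for all }v.$$

Increase these weights so that all are positive and their total is $2a$. Put $\sigma_e=1$ if $e$ meets $B$, and $\sigma_e=0$ otherwise. We obtain the layout by smoothing $\sigma$.

Let $\delta=1/144$ and $\beta=\delta^{-1}\ln(4a/\delta^2)$. A *chain* is a sequence $e_0,v_1,e_1,\dots,v_l,e_l$ with $v_i\in e_{i-1}\cap e_i$ and $\lambda(v_i)\le\delta$ for each $i$. Its length is $\sum_i\lambda(v_i)$. For edges $e$ and $c$, let $\mathrm{dist}(e,c)$ be the least length of a chain from $e$ to $c$, or infinity if there is none. All edges through a vertex outside $S$ have the same value of $\sigma$, so

$$\Pr[\sigma_e\ne\sigma_c]\le\mathrm{dist}(e,c).$$

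Let $\pi_e$ be the probability distribution on edges with $\pi_e(c)$ proportional to $s_c\exp(-\beta\,\mathrm{dist}(e,c))$, and put $q_e=\sum_c\pi_e(c)\sigma_c$.

We claim that $\pi_e$ gives probability at most $\delta$ to the edges at distance more than $3\delta$ from $e$. This is trivial unless one of them is at finite distance. In that case take a shortest chain to it, and an initial part of this chain with length in $(\delta,2\delta]$. No edge contains three of the vertices in this part, or the chain could be shortened. Every edge containing one of them is within distance $2\delta$ of $e$. So the edges within distance $2\delta$ of $e$ have total weight at least $\delta/2$, and the probability in question is at most

$$\frac{2a\exp(-3\beta\delta)}{(\delta/2)\exp(-2\beta\delta)}=\delta .$$

It follows that $\mathbb E|q_e-\sigma_e|\le4\delta$.

Next, suppose that $e$ and $e'$ both contain $v$. If $\lambda(v)\le\delta$, then $\mathrm{dist}(e,e')\le\lambda(v)$, so $\pi_{e'}\ge\exp(-2\beta\lambda(v))\,\pi_e$ pointwise. Therefore

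$$|q_e-q_{e'}|\le2\beta\lambda(v).\tag{1}$$

If $\lambda(v)>\delta$, then (1) holds because its right-hand side exceeds 1.

Choose an edge $e(v)\ni v$ for each $v$, and fix an outcome of the random partition for which

$$\mu(S)+\sum_v\mu(v)\,|q_{e(v)}-\sigma_{e(v)}|\ \le\ a+4\delta k\ \le\ k/18 .$$

We have $\mu(A)\ge k/3-\mu(S)$, and $\sigma_{e(v)}=0$ for $v\in A$. So the vertices with $q_{e(v)}\le1/3$ have weight at least $k/3-3(k/18)=k/6$. Using $B$ in the same way, so do the vertices with $q_{e(v)}\ge2/3$.

Let $p_e$ be the point of $[0,1]$ nearest to $3q_e-1$. By (1), these points and the weights $6\beta s_e$ form the required layout, of weight $12\beta a$. □

We now want a point $t$ for which the vertices with $t\in I_v$ are cheap. If their prices formed a fractional independent set fixed in advance, then a uniformly random $t$ would give expected price at most $w$. However, Prover learns the price of a variable only by asking for it, and his questions tell Adversary where he intends to cut. The next lemma shows that this loses only a constant factor, independent of the hypergraph.

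**Lemma 4** *There is an absolute constant $c_0$ with the following property. Fix a layout of weight $w$. Selector picks distinct vertices one at a time. Opponent gives each a non-negative price when it is picked, keeping the total price within each edge at most 1. Then Selector can ensure that he stops with total price at most $c_0w$, and with a point $t\in(0,1)$ such that every $v$ with $t\in I_v$ has been picked.*

*Proof.* The game has bounded length, so it is determined. It is therefore enough to fix a deterministic strategy for Opponent, and to give a random sequence of picks that reaches the goal almost surely and has expected price at most $c_0w$.

We obtain $t$ as the limit of a random walk. A vertex will be picked only at a time when $t$ could still, with reasonable probability, land anywhere in its interval.

*The walk.* Powers of two may have negative exponents. For a positive dyadic rational $\tau$, let $\ell(\tau)$ be the power of two of which $\tau$ is an odd multiple. At time $i$ the walk has a location $z_i$ on the circle $\mathbb R/\mathbb Z$, a step size $r_i$ and a clock $\tau_i$. Initially $z_0$ is uniform and $r_0=\tau_0=1$. At each step we choose

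$$r_{i+1}=\begin{cases}r_i/4&\text{with probability }3/4,\\ r_i&\text{with probability }1/8,\\ \ell(\tau_i)&\text{with probability }1/8,\end{cases}$$

and set

$$\tau_{i+1}=\tau_i+r_{i+1},\qquad z_{i+1}=z_i+r_{i+1}\xi_{i+1}.$$

The $\xi_i$ are uniform on $[-1,1]$, and independent of each other and of all other choices. By induction, $\tau_i$ is a multiple of both $r_i$ and $r_{i+1}$.

*Convergence.* We claim that, given the history up to time $i$,

$$\Pr\Big[\sum_{j>i}r_j\le r_i\Big]\ge\tfrac12.\tag{2}$$

With probability $3/4$ we have $r_{i+1}=r_i/4$. Assume this. While $(\tau_j-\tau_i)/r_i$ is less than 1, write it in binary, and let $Z_j$ count the zeros between the binary point and the last 1. Thus $Z_{i+1}=1$.

Suppose that $Z_j\ge1$. Adding $\ell(\tau_j)$ changes the last counted zero to a 1 and erases the digits after it, so it lowers the count by one. Adding a smaller power of two does not lower the count. Adding $r_j/4$, which is at most $\ell(\tau_j)/4$, raises it. In every case the number stays below 1.

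So $Z_j$ dominates a simple random walk that starts at 1 and moves up with probability $3/4$. Such a walk avoids 0 forever with probability $2/3$, which proves (2).

By (2) and Lévy's zero-one law, $\sum_jr_j$ is almost surely finite. Hence $z_i$ converges to a point $t$, which is uniform on the circle because $z_0$ is.

*The conditional density.* Let $\varphi_i$ be the density of $t$ given the history up to time $i$. The next two steps have size at least $r_i/16\ge4^{-i-2}$. So $\varphi_i$ is a mixture of translates of convolutions of two uniform densities whose widths are bounded below. We may therefore take it to be Lipschitz, with a constant depending only on $i$. For every point $p$, the sequence $\varphi_i(p)$ is then a martingale with mean 1.

Call $r_i$ and $\ell(\tau_i)$ the *active scales* at time $i$. There is an absolute constant $\gamma>0$ such that, for each active scale $R$,

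$$\varphi_i(p)\ge\gamma/R\quad\text{whenever $p$ is within distance $4R$ of $z_i$.}\tag{3}$$

Indeed, by (2), with probability at least $8^{-6}/2$ the next six steps all have size $R$ and the later ones have total size at most $R$. The sum of six uniform variables on $[-R,R]$ has density $\Omega(1/R)$ throughout $[-5R,5R]$, and wrapping around the circle can only increase a density.

*The picks.* At time $i$, Selector picks, in a fixed order, every new vertex $v$ for which there is an active scale $R$ such that $|I_v|\ge R/2$ and all of $I_v$ is within distance $4R$ of $z_i$ on the circle.

Almost surely $t$ is neither 0 nor an endpoint of any interval. Suppose that $t\in I_v$, and let $R\le1$ be the power of two with $R\le|I_v|<2R$. Call a time $i$ *relevant* if $r_i\in\{R,2R\}$ or $\ell(\tau_i)=R$. The last time with $r_i\ge R$ is relevant. There are only finitely many relevant times, because the clock is strictly increasing and bounded.

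Let $i$ be the last relevant time. Each later step has size less than $R$, and starts with the clock at a multiple of that size, so the clock cannot jump over a multiple of $R$. It never again equals an odd multiple of $R$, so $\sum_{j>i}r_j\le2R$. Hence $t$ is within $2R$ of $z_i$, and all of $I_v$ is within $4R$ of $z_i$. Either $R$ or $2R$ is active at time $i$, so $v$ has been picked by then.

*The price.* If $v$ is picked at time $i$, then (3) and Definition 4 give

$$\sum_{e\ni v}s_e\,\varphi_i(p_e)\ge\gamma/2 .$$

Let $m_i(e)$ be the total price of the vertices of $e$ picked at time $i$. It is determined by the history up to time $i$, and $\sum_im_i(e)\le1$. For every $T$, the martingale property gives

$$\frac\gamma2\,\mathbb E[\text{price up to time }T]\ \le\ \sum_es_e\sum_{i\le T}\mathbb E\big[m_i(e)\varphi_i(p_e)\big]\ =\ \sum_es_e\,\mathbb E\Big[\varphi_T(p_e)\sum_{i\le T}m_i(e)\Big]\ \le\ w .$$

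Letting $T\to\infty$ proves the lemma with $c_0=2/\gamma$. □

*Proof of Theorem 1.* Let $w=O(a\log2a)$ be the weight in Lemma 3, and put $K=\max\{36a,7c_0w\}$.

A *task* is a pair $(U,f)$, where $f$ is a supported assignment of cost at most $K+1$ with domain $W\subseteq U$, and every edge that meets $U\setminus W$ lies inside $U$. We call an assignment to part of $U$ *soluble in $U$* if it extends to an assignment to $U$ satisfying every constraint inside $U$.

The first task is $(V,\emptyset)$. As long as his answers form supported assignments, Prover processes a task as follows.

1. If $W=U$, the task has no successors. Here $f$ is soluble in $U$.
2. Otherwise, if $f$ has cost at most $K$, he asks for any $v\in U\setminus W$. The single successor is $(U,f\cup\{v\mapsto\alpha\})$, where $\alpha$ is the answer.
3. Otherwise, let $\mu$ be the marginals of an optimal ordering of $W$. He takes the layout given by Lemma 3 for $\mu$, and plays Selector's strategy from Lemma 4. A picked vertex outside $U$ gets price zero. For a picked vertex $v\in U$, he asks for its value if $v\notin W$, and its price is its marginal with respect to the vertices of $U$ picked before it.

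The prices in case 3 are legal, by Lemma 2(2). When Selector stops, let $S$ be the set of picked vertices in $U$, and let $f^+$ be the resulting assignment to $W\cup S$. Divide $U\setminus S$ into $C_0$ and $C_1$, according to whether $I_v$ lies to the left or the right of $t$. No edge meets both sets. The two successors are

$$\big(C_j\cup S,\ f^+|_{(C_j\cap W)\cup S}\big),\qquad j=0,1 .$$

We check that these are tasks. An edge meeting $C_j\setminus W$ lies inside $U$, and so inside $C_j\cup S$. To bound the cost, list $S$ in the order picked, followed by $C_j\cap W$ in its old order. Every neighbour in $W$ of a vertex of $C_j$ belongs to $(C_j\cap W)\cup S$. So, by Lemma 2(1), each $v\in C_j\cap W$ has new marginal at most $\mu(v)$. By Lemma 3, $\mu(C_j)\le\frac56\mu(V)$. As $K\ge35$, the cost is at most

$$\frac K7+\frac{5(K+1)}6\le K .$$

In particular, case 3 never applies to both a task and its successor, so processing terminates.

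Prover's strategy has up to three stages.

*Searching.* If $P$ has a solution, he processes all tasks depth-first and forgets nothing, for as long as his accumulated assignment $g$ extends to a solution. The sets $U\setminus W$ of the pending tasks partition the variables not yet asked for. So if this stage runs to completion, he has assigned all of $V$ and wins.

Suppose instead that an answer, given while processing $(U,f)$, turns $g$ into an assignment $g'$ that extends to no solution. Then $g'|_U$ is not soluble in $U$. If it were, we could take a solution extending $g$ and overwrite it on $U$. This would change only variables of $U\setminus W$, all of whose constraints lie inside $U$, and so would give a solution extending $g'$.

Prover now keeps only $g'|_U$ and enters the next stage. If $P$ has no solution, he starts in that stage.

*Refuting.* He holds an assignment that is not soluble in the current set $U$. He finishes processing the current task, and then passes to a successor whose assignment is not soluble, forgetting everything else. In case 3 such a successor exists, because extensions for the two successors would agree on $S$, and every edge inside $U$ lies inside one of the sets $C_j\cup S$.

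Case 1 cannot arise in this stage, and no variable is ever asked for twice. So within $n$ moves from the start of play, either Adversary has no answer or an answer makes the assignment unsupported.

*Finishing.* In the latter event, the restriction of the assignment to some edge $e$ extends to no tuple of $R_e$. Prover keeps only this restriction, and asks for the variables of $e$ in scope order, keeping the answers. Adversary fails within $n$ further moves, so the depth is at most $2n$.

It remains to bound the size. Positions in the searching stage extend to solutions and are not counted. Positions in the refuting stage are supported, and have cost at most $K+1+K/7\le2K$, as we see by listing $W$ first and applying Lemma 2(1). By Lemma 2(3), there are at most $2^{O(n^2)}N^{2K}$ of them.

A position in the finishing stage is the union of a restriction of a tuple of some $R_e$, one further value, and an assignment to an initial segment of the scope that falsifies no clause. Any completion of that segment is either allowed or falsifies a longer clause. So the segment begins one of at most $2N$ tuples and forbidden assignments. This stage therefore contributes at most $2^{O(n)}N^3$ positions. □

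**Corollary 1** *If $P$ is as in Theorem 1 and has no solution, then each ordered encoding of $P$ has a negative-hyper-resolution refutation of length $2^{O(n^2)}N^{O(a\log2a)}$.*

## 4. Negative-Hyper-Resolution and Value-Saving Solvers

With ideally chosen decisions, clause learning simulates all of resolution (Pipatsrisawat & Darwiche, 2009). The recent structural upper bounds of Singh, Liew, Vinyals, and Ganesh (2026) also assume such decisions. The analyses of random branching by Atserias, Fichte, and Thurley (2011) and Jeavons and Petke (2012) make no such assumption, but they wait for the solver to guess all the literals of a clause. This is too slow for Corollary 1, where a clause may involve almost all the variables, each with up to $N$ values.

We remove the need to guess values by using a standard feature of modern solvers: a variable is given the value it last had (Frost & Dechter, 1994; Pipatsrisawat & Darwiche, 2007). Saved values carry Prover's position across a restart, and the restart lets the solver set aside the variables he forgets. Only the order of the variables is left to chance.

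A run consists of *rounds*. Each round starts with no Boolean variable assigned, and alternates exhaustive unit propagation with decisions. A CSP variable $v$ *has a value* once some $x_{v\alpha}$ is true. The solver reports a solution if propagation ends without conflict and every CSP variable has a value. It reports unsatisfiability if a conflict occurs before any decision.

**Assumption 1** *After any other conflict the solver learns an asserting clause and restarts. Learned clauses are never deleted.*

An *asserting clause* is a consequence of the clause database whose literals are all false, with exactly one of them falsified at or after the last decision. The 1UIP scheme learns such clauses. So does the DECISION scheme, which learns the negation of the decisions on which the conflict depends.

The *saved value* of $v$ is the first value it received in the most recent round in which it received one.

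**Assumption 2** *To make a decision, the solver chooses uniformly at random a CSP variable $v$ that has no value, and sets an unassigned $x_{v\alpha}$ to true. It takes $\alpha$ to be the saved value of $v$ if it can. Otherwise the choice of $\alpha$ is arbitrary.*

We call a solver satisfying both assumptions a *value-saving solver*. Its branching differs from that of Jeavons and Petke (2012) in two respects: it saves values, and it samples CSP variables rather than Boolean ones. The latter needs no information beyond the clauses, since it amounts to choosing a positive input clause that is not yet satisfied.

**Theorem 2** *Let $\Phi$ be an ordered encoding of an instance with $n$ variables and domains of size at most $d$. If Prover has a strategy of depth $h$ and size $m$, then the expected number of rounds used by a value-saving solver on $\Phi$ is at most*

$$(h+1)\,(n!)^{h+1}\,(\kappa mn+1),$$

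*where $\kappa=nd+1$. For the DECISION scheme we may take $\kappa=1$.*

*Proof.* For a partial assignment $b$, let $\mathrm{cl}(b)$ be the set of literals obtained by unit propagation from the current database and the literals $x_{vb(v)}$. If propagation gives a conflict we write $\mathrm{cl}(b)=\bot$, and regard $\bot$ as larger than every set. This closure can only grow as $b$ or the database grows. If it is $\bot$, then $b$ extends to no solution.

Let $\mathcal B$ be the set of at most $m$ positions counted in the size of the strategy. Write $b-v$ for $b$ with any value for $v$ removed. Call a pair $(b,v)\in\mathcal B\times V$ *blocked* if $\mathrm{cl}(b-v)=\bot$, or if $v\in Dom(b)$ and $\neg x_{vb(v)}\in\mathrm{cl}(b-v)$. This is a form of the absorption used by Atserias et al. (2011).

For any $b$ and $v$, fix an ordering of $V$ that starts with $Dom(b)$ and continues with $v$, if $v$ is not already listed. A round *follows* $(b,v)$ if each of its decisions is on the earliest variable without a value. Whatever the history, this happens with probability at least $1/n!$.

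Say that the solver is *ready for $b$* if $\mathrm{cl}(b)\ne\bot$ and the saved values agree with $b$. Suppose it is ready for $b$, and the next round follows $(b,v)$. While it decides on variables of $Dom(b)$, its state stays within $\mathrm{cl}(b)$. So there is no conflict, and the saved values remain available. By the at-most-one clauses, any variable of $Dom(b)$ that gets a value by propagation gets its value in $b$. The state therefore becomes exactly $\mathrm{cl}(b)$.

At this point $v$ already has a value $\alpha$, or receives one by the next decision. In either case $\neg x_{v\alpha}\notin\mathrm{cl}(b)$. Hence $\alpha$ is a legal answer for Adversary, and after the round the saved values agree with $b\cup\{v\mapsto\alpha\}$. If this assignment is total, it is a solution and the solver halts.

We divide the run into *attempts*, each of which simulates one play from the empty position. If $\mathrm{cl}(\emptyset)=\bot$ the solver halts at once, and otherwise it is ready for that position. When Prover asks for $v$ from position $b$, we require the next round to follow $(b,v)$. We give Prover the resulting answer $\alpha$, and he passes to a position $b'$. If $\mathrm{cl}(b')\ne\bot$ after the round, then the solver is ready for $b'$ and the attempt continues.

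Otherwise $b'\in\mathcal B$. Before the round the pair $(b',v)$ was not blocked, because $b'-v$ is a restriction of $b$. There are two cases.

1. The pair is now blocked. The attempt ends.
2. The pair is still not blocked. Then $v\in Dom(b')$, and the solver is ready for $b'-v$. The closure $\mathrm{cl}(b'-v)$ does not contain $\neg x_{v\alpha}$. It does not contain $x_{v\alpha}$ either, since $\mathrm{cl}(b')=\bot$. We require one more round, which follows $(b'-v,v)$. This round reaches the state $\mathrm{cl}(b'-v)$, decides on the saved value $\alpha$, and meets a conflict. In the learned clause, one literal is unassigned in that state and all the others are false there. So $\mathrm{cl}(b'-v)$ grows strictly, and the attempt ends. With the DECISION scheme the unassigned literal is $\neg x_{v\alpha}$, so the pair becomes blocked.

An attempt *fails*, and ends, as soon as a round does not follow the required pair. Since Adversary always has an answer in the simulation, and the strategy has depth $h$, an attempt lasts at most $h+1$ rounds. It therefore succeeds with conditional probability at least $(n!)^{-(h+1)}$.

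A successful attempt either halts the solver or enlarges $\mathrm{cl}(b'-v)$ for one of at most $mn$ pairs. A closure can grow at most $nd+1$ times. With the DECISION scheme each such attempt blocks a new pair. So there are at most $\kappa mn+1$ successful attempts, and the bound follows. □

**Corollary 2** *Fix $n$ and $h$. If an ordered encoding of an instance with $n$ variables has a negative-hyper-resolution refutation of length $m$ and depth at most $h$, then a value-saving solver with the DECISION scheme refutes it with $O(m)$ conflicts in expectation.*

This bound holds instance by instance, and its constant does not depend on the domain sizes.

The proof of Theorem 2 also tolerates heuristics. If each decision uses an arbitrary rule to choose the CSP variable with probability $1/2$, then we need only replace $n!$ by $2^nn!$.

## 5. Submodular Width and SAT-Solvers

Substituting the strategy of Theorem 1 into Theorem 2, with $h=2n$ and $d\le N$, gives our main result.

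**Theorem 3** *Let $P$ be a CSP instance with $n$ variables whose hypergraph has adaptive width, or submodular width, at most $w$. On any ordered encoding of $P$ with size parameter $N$, a value-saving solver finds a solution, or reports that there is none, after at most*

$$2^{O(n^2\log n)}\,N^{O(w\log2w)}$$

*conflicts in expectation. The implied constants are absolute.*

With the usual learning schemes and any efficient rule for choosing values, the expected running time has a bound of the same form. Indeed, a round takes time linear in the size of the database, up to a factor polynomial in $nd$. The number of attempts is dominated by a sum of geometric random variables, so the second moment of the number of rounds is at most twice the square of the bound in Theorem 2.

Hence the prefix encoding followed by a value-saving solver is a single randomised algorithm that is fixed-parameter tractable on every class of bounded submodular width. This includes all classes of bounded hypertree width or bounded fractional hypertree width. The solver computes no decomposition and no statistics of the tables. The costs, layouts and random walks of Section 3 appear only in its analysis.

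## 6. Lower Bounds

Marx's hardness theorem already suggests that Theorem 3 cannot be extended to other classes. In this section we prove lower bounds that need no complexity assumption. They start from a parity instance of the kind used by Atserias et al. (2007), adapted to weighted vertices.

We use the following theorem of Seymour and Thomas (1993). If a graph $G$ has tree-width at least $j-1$, then one can choose a component $\Gamma(X)$ of $G-X$, for each set $X$ of fewer than $j$ vertices, so that $\Gamma(Y)\subseteq\Gamma(X)$ whenever $X\subseteq Y$.

**Lemma 5** *Let $2\le k<\mathrm{adw}(H)$. There are a fractional independent set $\nu$, an unsatisfiable instance $Q$ with hypergraph $H$ and domains $A_v$ of size at most $2^n$, and a non-empty family $\mathcal F$ of partial assignments for $Q$, such that:*

1. *$\mathcal F$ is closed under restriction;*
2. *each $f\in\mathcal F$ satisfies all constraints inside $Dom(f)$;*
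3. *each $f\in\mathcal F$ extends within $\mathcal F$ to every set $Y\supseteq Dom(f)$ with $\nu(Y)<k$.*

*Proof.* By continuity, there is a positive rational fractional independent set $\nu$ for which $H$ has $\nu$-width more than $k$. Let $q$ be a common denominator of its values. Let $G$ be the graph joining vertices that share an edge of $H$. Form $G'$ by replacing each $v$ with a clique of $q\nu(v)$ copies, and joining all copies of adjacent vertices.

A tree decomposition of $G'$ gives one of $H$ if we put $v$ in the bags that contain all its copies. So every tree decomposition of $G'$ has a bag with at least $\lceil qk\rceil$ vertices. Applying the theorem above to $G'$ gives nested components $\Gamma(X)$ of $G-X$ for all $X$ with $\nu(X)<k$.

Choose $v_0\in\Gamma(\emptyset)$. It has a neighbour, since $\Gamma(\{v_0\})\subseteq\Gamma(\emptyset)$. Let $A_v$ consist of the labellings of the edges of $G$ at $v$ by bits whose sum is odd if $v=v_0$, and even otherwise. The constraint on $e$ requires any two of its vertices to give the same label to the edge between them. Summing all the parities shows that there is no solution.

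Let $\mathcal F$ consist of the assignments to sets $X$ with $\nu(X)<k$ that are induced by a labelling of all edges of $G$ with the wrong parity at exactly one vertex, which lies in $\Gamma(X)$. The all-zero labelling shows that $\mathcal F$ is non-empty. Property 1 follows from nesting, and property 2 is clear. For property 3, flip the labels along a path in $\Gamma(X)$ from the faulty vertex to a vertex of $\Gamma(Y)$. □

Our first bound uses a random restriction, a method used by Atserias, Lauria, and Nordström (2016) to show that narrow proofs may have to be long.

**Theorem 4** *Let $2\le k<\mathrm{adw}(H)$. For arbitrarily large $N$ there is an unsatisfiable instance with hypergraph $H$ whose ordered encodings all have size parameter at most $N$, and all require negative-hyper-resolution refutations of length $\Omega(N^{k-1})$.*

*A clause-learning solver that uses the DECISION scheme, and whose decisions all set variables to true, needs $\Omega(N^{k-1})$ conflicts on these encodings. The implied constants depend only on $H$.*

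*Proof.* Take $\nu$, $Q$ and $\mathcal F$ from Lemma 5, and let $M$ be large. Give $v$ the domain $A_v\times\{1,\dots,\lceil M^{\nu(v)}\rceil\}$, and impose the constraints of $Q$ on the first components. There are $O(M)$ assignments to each edge, so we may take $N=O(M)$.

Fix a refutation, and a choice $y=(y_v)$ of all the second components. We walk back from the empty clause, through derived clauses that forbid an assignment $v\mapsto(f(v),y_v)$ with $f\in\mathcal F$.

If $\nu(Dom(f))<k-1$, extend $f$ within $\mathcal F$ to the variable whose at-least-one clause was used to derive the current clause. The extension falsifies one of the premises. That premise is not in the encoding, because a member of $\mathcal F$ defined on part of an edge extends to an allowed tuple. So we can move to it.

The walk therefore ends at a derived clause that agrees with $y$ and whose variables have $\nu$-weight at least $k-1$. Any one such clause agrees with at most a fraction $M^{-(k-1)}$ of the choices of $y$. So the length is at least $M^{k-1}$.

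For the solver, all learned clauses are negative. A variable is propagated to false only by a negative clause, and to true only by an at-least-one clause. At a conflict we obtain a falsified negative clause, either directly or by one negative-hyper-resolution step on a falsified at-least-one clause. We then eliminate the propagated true variables from it, latest first. Each takes one step, using the at-least-one clause that implied it and the reasons why the other literals of that clause are false. This derives the learned clause, or finally the empty clause, in at most $n+1$ steps. □

Unrestricted resolution needs a different argument, because a clause with positive literals can describe an arbitrary subset of each domain. The *double* $H^{(2)}$ of $H$ is obtained by replacing each vertex $v$ with two copies $v'$ and $v''$, in every edge containing $v$.

The next proof is a lifting argument. Removing exceptional points line by line follows Garg, Göös, Kamath, and Sokolov (2018). Sunflowers (Erdős & Rado, 1960) were used for lifting by Lovett, Meka, Mertz, Pitassi, and Zhang (2022). Those results use a gadget with one exponentially large side, which would make our tables too large, so we use a balanced random gadget. Atserias (2026) has announced a lower bound of a similar form for clique formulas, by a different method. We do not use that result.

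**Theorem 5** *Let $2\le k<\mathrm{adw}(H)$. For arbitrarily large $N$ there is an unsatisfiable instance with hypergraph $H^{(2)}$ whose ordered encodings all have size parameter at most $N$, and all require resolution refutations of length at least $N^{k/8-o(1)}$. Here $H$ is fixed and $N\to\infty$.*

*Proof.* Take $\nu$, $Q$ and $\mathcal F$ from Lemma 5. For large $M$, put

$$t=\lceil5n2^{n^2}\ln M\rceil,\qquad T=2^{2^n+1}t,\qquad M_v=\lceil3nTM^{\nu(v)}\rceil,\qquad\Omega=\prod_{v\in V}\{1,\dots,M_v\}.$$

Then $|\Omega|\le M^{2n}$. For $J\subseteq V$, a *$J$-sunflower* is a sequence of points of $\Omega$ that agree on $J$ and are pairwise different in every coordinate outside $J$. For $J=V$ this means a constant sequence.

*The instance.* There are functions $g_v:\{1,\dots,M_v\}^2\to A_v$ with the following property.

$(*)$ For any $J$, any two $J$-sunflowers of $t$ points, and any values $\alpha_v\in A_v$ for $v\notin J$, some $y$ in the first sunflower and some $z$ in the second satisfy $g_v(y_v,z_v)=\alpha_v$ for all $v\notin J$.

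To see this, choose the functions at random. The $t^2$ pairs $(y,z)$ use different entries of each $g_v$ with $v\notin J$. So a given requirement fails with probability at most $\exp(-t^22^{-n^2})\le M^{-5nt}$. There are at most $2^{n+n^2}M^{4nt}$ requirements, so for large $M$ some choice meets them all.

Give $v'$ and $v''$ the domain $\{1,\dots,M_v\}$, and impose the constraints of $Q$ on the values $g_v(v',v'')$. This instance is unsatisfiable. There are at most $(4nT)^{2n}M^2$ assignments to each edge, so we may take $N=M^{2+o(1)}$. A total assignment is a pair $(y,z)\in\Omega^2$, giving values to the first and second copies respectively.

*Kernels and thin points.* Let $y\in X\subseteq\Omega$. Call $J$ a *kernel* of $y$ in $X$ if $X$ contains a $J$-sunflower of $T$ points that agree with $y$ on $J$. The set $V$ is always a kernel.

If $J$ is not a kernel, fix a longest $J$-sunflower in $X$ agreeing with $y$ on $J$, chosen as a function of $X$, $J$ and $y|_J$ only. It has fewer than $T$ points. We say that $J$ *pins* a vertex $v\notin J$ if $y$ agrees with one of these points at $v$. By maximality, $J$ pins at least one vertex.

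Call $y$ *thin* in $X$ if, in some ordering of $V$, the vertices pinned by their sets of predecessors have total $\nu$-weight at least $k/4$. Given the earlier coordinates, a pinned coordinate has fewer than $T\le M_vM^{-\nu(v)}$ possible values. Summing over orderings and sets of pinned vertices, the thin points of $X$ make up at most a fraction

$$\eta=n!\,2^nM^{-k/4}$$

of $\Omega$.

If $y$ is not thin in $X$ and $z$ is not thin in $X'$, then they have a common kernel of weight less than $k/2$. To find it, start with $J=\emptyset$. Whenever $J$ is not a kernel for one of the two points, add a vertex that it pins for that point. Each point is responsible for added weight less than $k/4$.

*The refutation.* List all the clauses of a refutation, including the initial ones it uses, as $C_1,\dots,C_L$. Let $Y_i$ be the set of $y\in\Omega$ that make every literal of $C_i$ on the first copies false. Define $Z_i$ in the same way for the second copies.

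Put $G_0=\Omega$. Obtain $G_i$ from $G_{i-1}$ by deleting the thin points of $Y_i\cap G_{i-1}$ and the thin points of $Z_i\cap G_{i-1}$. Suppose, for a contradiction, that $L\le1/(4\eta)$. Then every $G_i$ contains at least half of $\Omega$.

Call $i$ *live* if, for some $J$ with $\nu(J)<k/2$, each of $Y_i\cap G_{i-1}$ and $Z_i\cap G_{i-1}$ contains a $J$-sunflower of $T$ points, and the functions $g_v$ map the values of these two sunflowers on $J$ to a member $f$ of $\mathcal F$.

The index $L$ is live, with $J=\emptyset$. Indeed, $Y_L=Z_L=\Omega$. Given fewer than $T$ points, at most a fraction $\sum_vT/M_v\le1/3$ of $\Omega$ shares a coordinate with any of them, so a sunflower in $G_{L-1}$ can be chosen greedily.

No initial clause is live. For an at-least-one or at-most-one clause, one of $Y_i$ and $Z_i$ is empty. For a clause of the constraint on $e$, we could extend $f$ within $\mathcal F$ to $J\cup e$, since $\nu(J\cup e)<k/2+1\le k$. By $(*)$, some pair $(y,z)$ from the sunflowers would then satisfy the constraint while falsifying the clause.

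It remains to show that a live resolvent $C_i$ has a live premise. By symmetry, suppose that the variable resolved on belongs to a first copy. Then each point of $Y_i$ lies in $Y_j$ for one of the two premises $C_j$, while $Z_i\subseteq Z_j$ for both. Choose a premise $C_j$ that receives at least half of the first sunflower.

The points we have kept, from both sunflowers, lie in $G_{i-1}\subseteq G_j$. So they are not thin in $Y_j\cap G_{j-1}$ and $Z_j\cap G_{j-1}$, respectively. There are at most $2^{2^n}$ possible families of kernels. On each side we can therefore keep $t$ points that all have the same kernels in the corresponding set. Hence a single set $J'$, with $\nu(J')<k/2$, is a kernel of all $2t$ points.

Extend $f$ within $\mathcal F$ to $J\cup J'$. By $(*)$, some pair $(y,z)$ of these points is mapped to this extension. The $J'$-sunflowers which show that $J'$ is a kernel of $y$ and of $z$ now show that $j$ is live.

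So some initial clause is live, which is a contradiction. Hence $L>1/(4\eta)=N^{k/8-o(1)}$, and at least a third of the listed clauses are derived. □

We can now state the characterisation. Say that a quantity is *fixed-parameter bounded* on a class $\mathcal H$ if, for some function $F$ and constant $c$, it is at most $F(n)N^c$ for all ordered encodings of instances with hypergraphs in $\mathcal H$.

**Theorem 6** *Fix a value-saving solver that uses the DECISION scheme. For every class $\mathcal H$ of hypergraphs, the following are equivalent:*

1. *$\mathcal H$ has bounded submodular width;*
2. *the solver's expected number of conflicts is fixed-parameter bounded on $\mathcal H$;*
3. *for unsatisfiable instances, the least length of a negative-hyper-resolution refutation is fixed-parameter bounded on $\mathcal H$.*

*If $\mathcal H$ contains the double of each of its members, then these are also equivalent to:*

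4. *for unsatisfiable instances, the least length of a resolution refutation is fixed-parameter bounded on $\mathcal H$.*

*Proof.* Statement 1 implies statements 2 and 3, by Theorem 3 and Corollary 1. Statement 3 implies statement 4, since resolution simulates a negative-hyper-resolution step in at most $N$ steps.

If statement 1 fails, then $\mathcal H$ has unbounded adaptive width. Given $c\ge1$, choose $H\in\mathcal H$ and $k$ with $8c<k<\mathrm{adw}(H)$. Letting $N$ grow, Theorem 4 rules out the exponent $c$ in statements 2 and 3. If $H^{(2)}\in\mathcal H$, then Theorem 5 rules it out in statement 4. □

Standard conflict analysis derives each learned clause with at most one resolution step per Boolean variable (Beame, Kautz, & Sabharwal, 2004). So, on classes closed under doubling, if any choice of branching, restart and learning heuristics gives a fixed-parameter bound on the number of conflicts, then every value-saving solver achieves one too.

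## 7. Conclusions

We have shown that clause learning, with random variable selection, saved values and a restart after each conflict, decides constraint problems of bounded submodular width in fixed-parameter expected time. On ordered encodings this is exactly the structural limit of negative-hyper-resolution. On classes closed under doubling it is also the limit of unrestricted resolution. For a fixed hypergraph of adaptive width $a>2$, the worst-case exponent of a value-saving solver with the DECISION scheme lies between $a-1$ and $O(a\log a)$.

Several questions remain. We do not know whether the logarithm in this exponent is necessary, whether Theorem 5 holds without doubling, or whether saved values can be replaced by random ones. The factor depending on $n$ comes from waiting for a favourable sequence of variable orders, and is far too large to predict actual running times. It would be interesting to know whether activity-based branching provably reduces it.
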